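\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\spect}{\mathcal S}
\newcommand{\fa}{\mathfrak a}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\trace}{tr}

\title[Gabor phase retrieval via Poisson summation]
{Recovery guarantees for Gabor phase retrieval via Poisson summation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jaming and Rathmair showed that two semidefinite programs approximately
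recover a function $f\in L^2(\R)$ from finitely many noisy samples of its
Gabor spectrogram, with an error governed by the spectral gap of a graph.
We give a short proof of their theorem for the same algorithm, under the
same hypotheses and with no loss in the constants. The central step is the
passage from real samples of an entire function to its values at complex
points. It is reduced to one contour shift, one application of Poisson's
formula and the geometric mean of the two resulting bounds. The other
ingredients are a Neumann series and elementary linear algebra.
\end{abstract}

\maketitle

\section{Introduction}

In a phase retrieval problem one observes the modulus of a linear transform
of a signal and tries to recover the signal up to a constant factor of
modulus one. The transform considered here is the Gabor transform. With
$\varphi(t)=2^{1/4}e^{-\pi t^2}$ and $\pi(x,y)g(t)=e^{2\pi iyt}g(t-x)$, it is
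\[
\G f(z)=\langle f,\pi(z)\varphi\rangle_{L^2(\R)},\qquad z\in\R^2 .
\]
The data are finitely many noisy values of the spectrogram
$\spect f=|\G f|^2$.

\subsection{Aim of this paper \& related results}
Samples of $\spect f$ on a lattice do not determine $f$ in general
\cite{AW}, although samples on certain other uniformly discrete sets do
\cite{DGLT}. Stability depends on how well the spectrogram is connected
\cite{GR}. Reconstruction methods with guarantees exist, for example, for
Gaussian shift-invariant spaces \cite{GL}, for signals on an interval
\cite{IPSV} and for measurements with several windows \cite{CLSZ}.

Jaming and Rathmair \cite{JR} treat general $f\in L^2(\R)$ with a single
Gaussian window. Their main theorem \cite[Theorem 2.8]{JR} says that two
convex programs recover the Gabor coefficients of $f$ in a rectangle up to
an explicit error. Combined with a truncation estimate for Gabor expansions
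\cite[Theorem 2.11]{JR}, it bounds the error in $f$ itself
\cite[Theorem 2.12]{JR}. We know of no proof other than the original one,
and our aim is to give a simpler one.

\subsection{Contribution}
We prove all three theorems, the last two with smaller constants. The main
simplification concerns the first theorem.

Its proof in \cite{JR} establishes Fourier decay twice: for localized
spectrograms by a Hermite expansion, and for the Ansatz functions of the
algorithm by a computation with lattice sums. It continues with an
oversampling formula, a sampling inequality for almost bandlimited functions
and a three line theorem in two variables. Proposition~\ref{prop:key}
replaces this whole chain. We also dispense with the explicit formula for
the dual window, the $L^1$ estimate for its Gabor transform, and the
eigenvector perturbation lemma.

Beyond basic Fourier and complex analysis, the proof of the first theorem
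quotes one textbook identity, Janssen's representation \eqref{eq:janssen}.
The truncation estimate also uses Jacobi's triple product.

\subsection{Main ideas}

\subsubsection*{Extrapolation on the Fourier side}
Let $H$ be the difference between the fitted and the true spectrogram,
multiplied by the Gaussian cut-off of \cite{JR}. The growth of $H$ in $\C^2$
alone forces $\widehat H$ to decay like a Gaussian. Since $H$ is small on a
fine lattice, Poisson's formula shows that $\widehat H$ is uniformly small.
By taking the geometric mean, $\widehat H$ is bounded by a small multiple of
a Gaussian, and the inversion formula can be applied directly at complex
points. The first two steps are familiar from the analysis of the
trapezoidal rule \cite{TW}.

\subsubsection*{Feasibility}
As in \cite{JR}, a feasible point of the first program is obtained by
truncating a Gabor expansion of $f$. All we need is that the coefficients
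are bounded. This follows from the well-known device of inverting Janssen's
representation by a Neumann series; see for instance \cite{Fa}.

\subsubsection*{Matrix completion}
Following Demanet and Jugnon \cite{DJ} and \cite{JR}, we test the completed
matrix $Y$ against a graph Laplacian with phases. The leading eigenpair
$(\nu,v)$ is then controlled by the inequality $\nu vv^*\preceq Y$.

\subsection{Outline}
Section~\ref{sec:results} recalls the algorithm and states the theorems, and
Section~\ref{sec:prelim} contains four lemmas. The truncation estimate is
proved in Section~\ref{sec:trunc}. Sections~\ref{sec:phase}
and~\ref{sec:proof} prove Theorem~\ref{thm:main} and do not depend on
Section~\ref{sec:trunc}.

\section{Algorithm and Results}\label{sec:results}

\subsection{The reconstruction scheme}
The definitions in this section are those of \cite{JR}. Put $\fa=1/\sqrt2$,
and write $z^2=z_1^2+z_2^2$ for $z\in\C^2$. For a finite set
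$\Gamma\subseteq\fa\Z^2$, let $\mathfrak A_+(\Gamma)$ be the set of positive
semidefinite matrices indexed by $\Gamma$. The canonical dual window of the
frame $(\pi(\lambda)\varphi)_{\lambda\in\fa\Z^2}$ is called $\psi$; see
Section~\ref{sec:frames}.

\begin{definition}[Ansatz function]
For $A\in\mathfrak A_+(\Gamma)$ put
$F_A=\sum_{\lambda,\mu\in\Gamma}A_{\lambda,\mu}\Phi_{\lambda,\mu}$, where for
$\lambda=(a,b)$, $\mu=(a',b')$ and $z\in\C^2$,
\[
\Phi_{\lambda,\mu}(z)=
e^{-\frac\pi4|\lambda-\mu|^2+\pi i(ab-a'b')}\,
e^{\pi i(z_1(b-b')-z_2(a-a'))}\,
e^{-\pi(z-\frac{\lambda+\mu}2)^2}.
\]
\end{definition}

\begin{definition}[Evaluation operator]
For an entire function $G$ on $\C^2$ and $p,u\in\R^2$ put
$\E[G](p,u)=G(L(p,u))\,e^{Q(p,u)}$, where
\[
L(p,u)=p+\tfrac12u+\tfrac i2(-u_2,u_1),\qquad
Q(p,u)=-\tfrac\pi2|u|^2-\pi i(2p_1+u_1)u_2 .
\]
\end{definition}

Given $T,S,R,s>0$, let
\begin{align*}
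\Lambda&=([-T,T]\times[-S,S])\cap\fa\Z^2,\\
\Omega&=([-T-R,T+R]\times[-S-R,S+R])\cap s\Z^2,\\
\Gamma&=([-T-2R,T+2R]\times[-S-2R,S+2R])\cap\fa\Z^2 .
\end{align*}

\medskip\noindent\textbf{Algorithm 1.}
The input is $\sigma\in\R^\Omega$, and $r,\eps,\eps'>0$ are parameters.
\begin{itemize}
\item \emph{Step 1.} Let $A_*$ minimize
$\max_{\lambda\in\Gamma}A_{\lambda,\lambda}$ among all
$A\in\mathfrak A_+(\Gamma)$ with $|F_A(\omega)-\sigma_\omega|\le\eps$ for
every $\omega\in\Omega$.
\item \emph{Step 2.} Find $Y\in\mathfrak A_+(\Lambda)$ such that
\[
\big|Y_{\lambda',\lambda}-\E[F_{A_*}](\lambda,\lambda'-\lambda)\big|\le\eps'
\quad\text{for }\lambda,\lambda'\in\Lambda,\ |\lambda-\lambda'|\le r .
\]
\item \emph{Step 3.} Take a unit eigenvector $v$ for the largest eigenvalue
of $Y$ and return
$f_*=\sqrt{\trace Y}\sum_{\lambda\in\Lambda}v_\lambda\pi(\lambda)\psi$.
\end{itemize}

\subsection{Reconstruction of Gabor coefficients}
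Consider a finite simple graph with at least two vertices and with vertex
weights $\alpha_j\ge0$. Its Laplacian $\mathcal L$ has the entries
$\mathcal L_{j,j}=\sum_{k\sim j}\alpha_k$ and
$\mathcal L_{j,k}=-\sqrt{\alpha_j\alpha_k}$ for $j\sim k$, and all other
entries vanish. It is positive semidefinite, as the proof of
Lemma~\ref{lem:completion} shows. Its second smallest eigenvalue $\lambda_2$
is the \emph{spectral gap}.

\begin{definition}
The \emph{signal associated graph} has the vertex set $\Lambda$, the weights
$\spect f(\lambda)$, and an edge between $\lambda$ and $\lambda'$ whenever
$0<|\lambda-\lambda'|<r$. Let $\lambda_2(f,\Lambda,r)$ be its spectral gap.
The parameters are \emph{well calibrated} if
\begin{align}
\eps&\le\left[\frac{e^{-\frac{17\pi}{32}r^2}}{1.33\cdot10^5}
\min\left\{\frac{\|\G f\|^2_{\ell^2(\Lambda)}}{|\Lambda|^2},
\frac{\lambda_2(f,\Lambda,r)}{192r^2}\right\}\right]^2,\label{eq:c1}\\
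\eps'&=3.1\cdot10^4\sqrt\eps\,e^{\frac{17\pi}{32}r^2},\label{eq:c2}\\
s&\le0.3\,\big(\ln\tfrac2{3\eps}\big)^{-1/2},\label{eq:c3}\\
R&\ge\max\Big\{2.1+0.9\sqrt{\ln\tfrac1\eps},\ \tfrac12(r+s^{-1})\Big\}.
\label{eq:c4}
\end{align}
\end{definition}

The main theorem is the following \cite[Theorem 2.8]{JR}.

\begin{theorem}\label{thm:main}
Let $f\in L^2(\R)$ satisfy $\|\spect f\|_{L^\infty}\le1$, let the parameters
be well calibrated, and let
$\|\sigma-\spect f\|_{\ell^\infty(\Omega)}\le\eps/2$. Then both programs in
Algorithm~1 have solutions. For every choice of solutions, the largest
eigenvalue of $Y$ is simple and
\[
\min_{\theta\in\R}\big|\sqrt{\trace Y}\,v
-e^{i\theta}(\G f(\lambda))_{\lambda\in\Lambda}\big|\le\Delta,
\]
where
\[
\Delta\coloneqq177\,e^{0.84r^2}
\left(1+20r\,\frac{\|\G f\|_{\ell^2(\Lambda)}}
{\sqrt{\lambda_2(f,\Lambda,r)}}\right)\sqrt[4]\eps .
\]
\end{theorem}

\begin{remark}
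The proof in Section~\ref{sec:proof} gives $16$ in place of $20$, and it
uses \eqref{eq:c4} only through $R\ge1/(2s)$.
\end{remark}

\subsection{Reconstruction from incomplete Gabor coefficients}
For $c\in\C^\Lambda$ let
$\mathcal R_\Lambda(c)=\sum_{\lambda\in\Lambda}c_\lambda\pi(\lambda)\psi$.
The local energy of $f$ and its high frequency content are measured by
\[
\eta(f)^2=\sup_{x\in\R}\int_\R|f(t)|^2\varphi(t-x)\,dt,\qquad
\kappa_S(f)^2=\sup_{x\in\R}\int_{|y|>S}|\G f(x,y)|^2\,dy .
\]
The next statement is \cite[Theorem 2.11]{JR} with $3$ in place of $6.82$.

\begin{theorem}\label{thm:trunc}
Let $T,S\in\fa\N$ and $0<\tau<T$. For $f\in L^2(\R)$ and $c\in\C^\Lambda$,
\begin{multline*}
\|f-\mathcal R_\Lambda(c)\|_{L^2(-\tau,\tau)}\\
\le3\Big(\|\G f-c\|_{\ell^2(\Lambda)}+\sqrt{T+1}\,\kappa_S(f)
+\sqrt{\tau+1}\,e^{-\frac\pi{\sqrt2}(T-\tau)}\eta(f)\Big).
\end{multline*}
\end{theorem}

\subsection{Reconstruction from spectrogram samples}
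The two theorems combine as in \cite{JR}. Each term of the following bound
is at most the corresponding term in \cite[Theorem 2.12]{JR}.

\begin{theorem}\label{thm:signal}
Under the hypotheses of Theorem~\ref{thm:main}, let $T,S\in\fa\N$ and
$0<\tau<T$. Then
\[
\min_{\theta\in\R}\|f_*-e^{i\theta}f\|_{L^2(-\tau,\tau)}
\le3\Delta+9\sqrt{T+1}\,\kappa_S(f)
+6\sqrt{S(\tau+1)}\,e^{-\frac\pi{\sqrt2}(T-\tau)} .
\]
\end{theorem}

\begin{proof}
We have $\varphi=2^{1/4}\varphi^2*\varphi^2$ and $\int\varphi^2=1$. Together
with Plancherel's formula and $|\G f|\le1$, this gives
\[
2^{-1/4}\eta(f)^2\le\sup_x\|f\,\varphi(\cdot-x)\|_{L^2}^2
=\sup_x\|\G f(x,\cdot)\|_{L^2}^2\le2S+\kappa_S(f)^2 .
\]
Hence $\eta(f)\le2\sqrt S+2\kappa_S(f)$. Apply Theorem~\ref{thm:trunc} to
$e^{i\theta}f$ and $c=\sqrt{\trace Y}\,v$, with $\theta$ from
Theorem~\ref{thm:main}.
\end{proof}

\section{Terminology and Prerequisites}\label{sec:prelim}

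\subsection{General notation}
The Euclidean norm is $|\cdot|$, and the Fourier transform is
$\widehat H(\xi)=\int H(x)e^{-2\pi i\xi\cdot x}dx$. A crude bound for
Gaussian sums will be enough.

\begin{lemma}\label{lem:gauss}
For $b,h>0$ and $x\in\R^d$,
\[
\sum_{k\in h\Z^d}e^{-\pi|k-x|^2/b}\le\big(1+\sqrt b/h\big)^d .
\]
\end{lemma}

\begin{proof}
The sum factorizes, so let $d=1$. Choose a lattice point $k_0$ nearest to
$x$. Its term is at most $1$. Any other term is at most the mean of the
Gaussian over the interval between $k$ and its neighbor in the direction of
$k_0$. These means add up to $\sqrt b/h$.
\end{proof}

\subsection{Time frequency analysis}
By the definition of $\G$, we have $|\G[\pi(\lambda)f](z)|=|\G f(z-\lambda)|$.
For $\lambda=(a,b)$ and $z=(x,y)$, a Gaussian integral gives
\begin{equation}\label{eq:atom}
g_\lambda(z)\coloneqq\G[\pi(\lambda)\varphi](z)
=e^{-\pi i(x+a)(y-b)}e^{-\frac\pi2|z-\lambda|^2}.
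\end{equation}
Multiplying out shows that $\Phi_{\lambda,\mu}=g_\lambda\overline{g_\mu}$ on
$\R^2$, and Lemma~\ref{lem:gauss} yields
\begin{equation}\label{eq:nine}
\sum_{\lambda\in\fa\Z^2}|g_\lambda(z)|\le9,\qquad z\in\R^2 .
\end{equation}
The following identity is the reason for the definition of $\E$ in
\cite{JR}. It will also supply all the growth estimates that we need.

\begin{lemma}\label{lem:eval}
For $f,h\in L^2(\R)$, the function $\G f\,\overline{\G h}$ has a unique
entire extension $F$ to $\C^2$, and
\[
\E[F](p,u)=\G f(p+u)\,\overline{\G h(p)},\qquad p,u\in\R^2 .
\]
\end{lemma}

\begin{proof}
The Bargmann transform
$\B f(w)=2^{1/4}\int f(t)e^{2\pi tw-\pi t^2-\pi w^2/2}dt$ is entire, and
$\G f(x,y)=e^{-\pi ixy-\frac\pi2(x^2+y^2)}\B f(x-iy)$. Therefore
\[
F(z)=\B f(z_1-iz_2)\,\overline{\B h(\overline{z_1+iz_2})}\,e^{-\pi z^2}
\]
is an entire extension, and it is unique by the identity theorem. Put
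$p'=p+u$. At $z=L(p,u)$ we have $z_1-iz_2=p_1'-ip_2'$ and
$z_1+iz_2=p_1+ip_2$, and $z^2$ is the product of these two numbers. Thus
$F(z)$ is $\G f(p')\overline{\G h(p)}$ times the exponential of
\[
\pi i(p_1'p_2'-p_1p_2)+\tfrac\pi2(|p'|^2+|p|^2)-\pi(p_1'-ip_2')(p_1+ip_2)
=-Q(p,u).\qedhere
\]
\end{proof}

We write $\spect f$ also for the entire extension of the spectrogram.

\subsection{Gaussian Gabor frames}\label{sec:frames}
Janssen's representation \cite{Ja95}, \cite[Section 7.2]{Gr} states that for
a Schwartz function $g$ and $\alpha>0$, the system
$(\pi(\lambda)g)_{\lambda\in\alpha\Z^2}$ is a Bessel sequence and
\begin{equation}\label{eq:janssen}
\sum_{\lambda\in\alpha\Z^2}\langle f,\pi(\lambda)g\rangle\,\pi(\lambda)g
=\alpha^{-2}\sum_{\mu\in\alpha^{-1}\Z^2}\langle g,\pi(\mu)g\rangle\,\pi(\mu)f,
\qquad f\in L^2(\R).
\end{equation}
Let $Wf$ be the left hand side for $g=\varphi$ and $\alpha=\fa$. By
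\eqref{eq:atom},
\begin{equation}\label{eq:W}
W=2(I+K),\qquad
K=\sum_{(j,k)\in\Z^2\setminus\{0\}}e^{-\pi(j^2+k^2)}\,\pi(\sqrt2j,\sqrt2k).
\end{equation}
Since $\sum_{j\ne0}e^{-\pi j^2}\le2/(e^\pi-1)<0.1$, the coefficients of $K$
add up to less than $1/2$. So $W^{-1}=\frac12\sum_{n\ge0}(-K)^n$ exists and
$\|W^{-1}\|\le1$. The canonical dual window is $\psi=W^{-1}\varphi$.

\begin{lemma}\label{lem:frame}
Let $f\in L^2(\R)$ and $c\in\ell^2(\fa\Z^2)$. The following sums over
$\fa\Z^2$ converge unconditionally in $L^2(\R)$.
\begin{enumerate}
\item[i)] $f=\sum_\lambda a_\lambda\pi(\lambda)\varphi$ with coefficients
satisfying $|a_\lambda|\le\|\G f\|_{L^\infty}$.
\item[ii)] $f=\sum_\lambda\G f(\lambda)\pi(\lambda)\psi$, and
$\|\sum_\lambda c_\lambda\pi(\lambda)\psi\|_{L^2}\le\|c\|_{\ell^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) The identity $f=WW^{-1}f$ is such an expansion with
$a_\lambda=\G[W^{-1}f](\lambda)$. Time-frequency shifts preserve
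$\|\G f\|_{L^\infty}$, so $|\G[K^nf]|\le2^{-n}\|\G f\|_{L^\infty}$. Now sum
the Neumann series.

ii) By \eqref{eq:W}, $W$ commutes with $\pi(\lambda)$ for
$\lambda\in\fa\Z^2$, so the expansion is the identity $f=W^{-1}Wf$. The
operator $Dc=\sum c_\lambda\pi(\lambda)\psi
=W^{-1}\sum c_\lambda\pi(\lambda)\varphi$ satisfies
$DD^*=W^{-1}WW^{-1}=W^{-1}$. Hence $\|D\|\le1$.
\end{proof}

\subsection{Rank one matrix completion}

\begin{lemma}\label{lem:completion}
Let $x\in\C^N\setminus\{0\}$. Consider a graph on $\{1,\dots,N\}$ with
degrees at most $d$, weights $|x_j|^2$ and spectral gap $\lambda_2$. Let
$\rho>0$ satisfy $2N\rho\le|x|^2$ and $8d\rho<\lambda_2$. Suppose that
$Y\succeq0$ and
\[
|Y_{j,k}-x_j\overline{x_k}|\le\rho\qquad\text{whenever $j=k$ or $j\sim k$.}
\]
Then the largest eigenvalue $\nu$ of $Y$ is simple, and a corresponding unit
eigenvector $v$ satisfies
\[
\min_{\theta\in\R}\big|\sqrt{\trace Y}\,v-e^{i\theta}x\big|
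\le\frac{N\rho}{|x|}+|x|\sqrt{\frac{8d\rho}{\lambda_2}} .
\]
\end{lemma}

\begin{proof}
To each edge $\{j,k\}$ attach the vector
$w=\overline{x_k}e_j-\overline{x_j}e_k$, which is orthogonal to $x$. The sum
$M=\sum ww^*$ over all edges is the Laplacian conjugated by the diagonal
unitary matrix of the phases of $x$. Since $M\succeq0$ and $Mx=0$, we have
$M\succeq\lambda_2P$, where $P$ is the orthogonal projection onto $x^\perp$.
Put $\beta=\trace(PY)$ and $t=\trace Y$. Then
\[
\lambda_2\beta\le\trace(MY)=\sum w^*(Y-xx^*)w
\le\rho\sum_{\text{edges }\{j,k\}}(|x_j|+|x_k|)^2\le2d\rho|x|^2
\]
and $|t-|x|^2|\le N\rho$. The assumptions on $\rho$ give
$\beta<|x|^2/4\le t/2$.

Let $u=e^{i\theta}x/|x|$, with $\theta$ chosen so that $c=u^*v\in[0,1]$. We
have $\nu\ge u^*Yu=t-\beta>t/2$, so $\nu$ is simple. From
$\nu vv^*\preceq Y$ we get $\nu(1-c^2)=\nu|Pv|^2\le\beta$, and hence
$|v-u|^2=2(1-c)\le2(1-c^2)\le4\beta/t$. Therefore
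\[
|\sqrt t\,v-e^{i\theta}x|\le\big|\sqrt t-|x|\big|+\sqrt t\,|v-u|
\le\frac{N\rho}{|x|}+2\sqrt\beta .\qedhere
\]
\end{proof}

\section{An error estimate for truncated Gabor expansions}\label{sec:trunc}

As in \cite{JR}, we split the expansion of $f$ along the columns of the
lattice and use the decay of $\psi$.

\subsection{Two auxiliary estimates}
The decay can be extracted from Janssen's formula for $\psi$ \cite{Ja96},
which rests on the same theta function as the direct argument below.

\begin{lemma}\label{lem:decay}
For almost every $t\in\R$, $|\psi(t)|\le2e^{-\pi|t|/\sqrt2}$.
\end{lemma}

\begin{proof}
Let $q=e^{-\pi}$. Jacobi's triple product \cite[Theorem 14.6]{Ap} reads
\[
\vartheta(z)\coloneqq\sum_{j\in\Z}q^{j^2}z^j
=(1+qz)\prod_{n\ge1}(1-q^{2n})(1+q^{2n+1}z)(1+q^{2n-1}z^{-1}).
\]
On $|z|=1$ the convergence is uniform and $\vartheta\ge0.9$. With the
commuting unitary operators $U=\pi(\sqrt2,0)$ and $V=\pi(0,\sqrt2)$, formula
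\eqref{eq:W} becomes $W=2\vartheta(U)\vartheta(V)$. Since $\vartheta(V)$ is
multiplication by a function that is at least $0.9$, we have
$|\psi|\le|\vartheta(U)^{-1}\varphi|/1.8$.

Put $\|h\|_*=\operatorname{ess\,sup}_te^{\pi t/\sqrt2}|h(t)|$. Bounds in
this norm pass to $L^2$ limits, and $\|U^{\pm1}h\|_*=q^{\mp1}\|h\|_*$. By a
geometric series, inverting any of the three factors with index $n$ in
$\vartheta(U)$ multiplies the norm by at most $(1-q^{2n})^{-1}$. Their total
contribution is at most $\prod_{n\ge1}(1-q^{2n})^{-3}<1.01$. For the
remaining factor, $(I+qU)^{-1}\varphi=\sum_{n\ge0}(-q)^n\varphi(\cdot-\sqrt2n)$.
Completing the square and using Lemma~\ref{lem:gauss}, we find
\[
\|(I+qU)^{-1}\varphi\|_*
\le\sup_t\sum_{x\in t+\sqrt2\Z}e^{\pi x/\sqrt2}\varphi(x)
\le2^{1/4}e^{\pi/8}(1+\fa)<3.1 .
\]
Thus $\|\psi\|_*\le1.01\cdot3.1/1.8<2$. Finally, $\psi$ is even because $W$
commutes with the reflection $t\mapsto-t$.
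\end{proof}

\begin{lemma}\label{lem:columns}
For $f\in L^2(\R)$, $x\in\R$ and $S\in\fa\N$,
\[
\sum_{y\in\fa\Z}|\G f(x,y)|^2\le4\eta(f)^2,\qquad
\sum_{y\in\fa\Z,\ |y|>S}|\G f(x,y)|^2\le3\kappa_S(f)^2 .
\]
\end{lemma}

\begin{proof}
By Parseval's identity, the first sum equals
\[
\sqrt2\int_0^{\sqrt2}\Big|\sum_{t'\in t+\sqrt2\Z}f(t')\varphi(t'-x)\Big|^2dt .
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:gauss} bound this by
$\sqrt2\cdot2^{1/4}(1+\fa)\eta(f)^2\le4\eta(f)^2$.

Every mean of $|\B f|^2$ over a circle about $0$ is at least $|\B f(0)|^2$.
Hence
\[
(1-e^{-\pi/8})\,|\G f(z)|^2\le\int_{|w-z|<\fa/2}|\G f(w)|^2\,dw
\]
for $z=0$, and after a time-frequency shift for every $z\in\R^2$. The discs
that belong to the second sum are disjoint and lie in
$[x-\frac\fa2,x+\frac\fa2]\times\{|y|>S\}$. That sum is therefore at most
$\fa(1-e^{-\pi/8})^{-1}\kappa_S(f)^2\le3\kappa_S(f)^2$.
\end{proof}

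\subsection{Proof of Theorem~\ref{thm:trunc}}
Extend $c$ by zero to $\fa\Z^2$. By Lemma~\ref{lem:frame}~ii),
$f-\mathcal R_\Lambda(c)=\sum_\lambda(\G f(\lambda)-c_\lambda)\pi(\lambda)\psi$.
There are $2\sqrt2T+1\le3(T+1)$ columns $\{x\}\times\fa\Z$ with $|x|\le T$.
By Lemmas~\ref{lem:frame}~ii) and~\ref{lem:columns}, their joint
contribution has norm at most
$\|\G f-c\|_{\ell^2(\Lambda)}+3\sqrt{T+1}\,\kappa_S(f)$.

A column with $|x|=T+k\fa$, $k\ge1$, contributes
$\psi(t-x)\sum_{y\in\fa\Z}\G f(x,y)e^{2\pi iyt}$. The series has period
$\sqrt2$, and $(-\tau,\tau)$ is covered by full periods of total length at
most $2(\tau+1)$. By Parseval's identity and the two lemmas above, the norm
of this contribution in $L^2(-\tau,\tau)$ is at most
\[
2e^{-\frac\pi{\sqrt2}(T-\tau)}e^{-\pi k/2}\cdot\sqrt{2(\tau+1)}\cdot2\eta(f).
\]
Sum over $k$ and both signs of $x$, and use $8\sqrt2/(e^{\pi/2}-1)<3$.\qed

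\section{Determining relative phase changes}\label{sec:phase}

In this section $s\in(0,1]$ and $\delta>0$ satisfy $e^{-0.09/s^2}\le\delta$.
Equivalently,
\begin{equation}\label{eq:tail}
e^{-0.36|x|^2}\le\delta\qquad\text{whenever }|x|\ge\frac1{2s}.
\end{equation}
For $\delta=3\eps/2$ this is the calibration condition \eqref{eq:c3}.

\subsection{From real samples to complex points}

\begin{proposition}\label{prop:key}
Let $m\in\R^2$, and let $G$ be an entire function on $\C^2$ with
$|G(x+iy)|\le e^{2\pi|y|^2}$ for $x,y\in\R^2$. Suppose that
$|G(\omega)|\le\delta$ for all $\omega\in s\Z^2$ with $|\omega-m|<1/(2s)$.
Then
\[
|G(m+iy)|\le170\sqrt\delta\,e^{\frac{33\pi}8|y|^2},\qquad y\in\R^2 .
\]
\end{proposition}

\begin{proof}
The function $H(z)=G(z)e^{-\frac\pi8(z-m)^2}$ satisfies
\[
|H(x+iy)|\le e^{-\frac\pi8|x-m|^2+\frac{17\pi}8|y|^2}.
\]
By Cauchy's theorem in each variable, the integral defining
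$\widehat H(\xi)$ can be moved from $\R^2$ to $\R^2+iy$. This gives
$|\widehat H(\xi)|\le8e^{\frac{17\pi}8|y|^2+2\pi\xi\cdot y}$, and with
$y=-\frac8{17}\xi$ we obtain
\begin{equation}\label{eq:decay}
|\widehat H(\xi)|\le8e^{-\frac{8\pi}{17}|\xi|^2},\qquad\xi\in\R^2 .
\end{equation}
Both $\frac\pi8-\frac\pi{100}$ and $\frac{8\pi}{17}-\frac\pi4$ exceed
$0.36$. Hence \eqref{eq:tail}, together with the hypothesis on the samples
near $m$, yields
\begin{align*}
|H(\omega)|&\le\delta e^{-\frac\pi{100}|\omega-m|^2}
&&\text{for all }\omega\in s\Z^2,\\
|\widehat H(\xi)|&\le8\delta e^{-\frac\pi4|\xi|^2}
&&\text{for }|\xi|\ge1/(2s).
\end{align*}
Since $H$ and $\widehat H$ have Gaussian decay, Poisson's formula applies:
\[
\widehat H(\xi)=s^2\sum_{\omega\in s\Z^2}H(\omega)e^{-2\pi i\xi\cdot\omega}
-\sum_{n\in s^{-1}\Z^2\setminus\{0\}}\widehat H(\xi+n).
\]
If $|\xi|<1/(2s)$, then $|\xi+n|>1/(2s)$ in the last sum, and
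Lemma~\ref{lem:gauss} gives
\[
|\widehat H(\xi)|\le(s+10)^2\delta+8(1+2s)^2\delta\le200\,\delta .
\]
Thus $|\widehat H|\le200\,\delta$ on all of $\R^2$. The geometric mean of
this bound and \eqref{eq:decay} is
$|\widehat H(\xi)|\le40\sqrt\delta\,e^{-\frac{4\pi}{17}|\xi|^2}$. The
inversion formula $H(z)=\int\widehat H(\xi)e^{2\pi i\xi\cdot z}d\xi$ holds
on $\C^2$, because both sides are entire. Therefore
\[
e^{\frac\pi8|y|^2}|G(m+iy)|=|H(m+iy)|
\le40\sqrt\delta\int_{\R^2}e^{-\frac{4\pi}{17}|\xi|^2-2\pi\xi\cdot y}d\xi
=170\sqrt\delta\,e^{\frac{17\pi}4|y|^2}.\qedhere
\]
\end{proof}

\subsection{Implications}

\begin{proposition}\label{prop:step1}
Suppose that $\delta=3\eps/2\le10^{-3}$, $R\ge1/(2s)$,
$\|\spect f\|_{L^\infty}\le1$ and
$\|\sigma-\spect f\|_{\ell^\infty(\Omega)}\le\eps/2$. Then Step~1 has a
solution, and every solution $A_*$ satisfies, for all
$\lambda,\lambda'\in\Lambda$,
\[
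\big|\E[F_{A_*}](\lambda,\lambda'-\lambda)
-\G f(\lambda')\overline{\G f(\lambda)}\big|
\le1.8\cdot10^4\sqrt\eps\,e^{\frac{17\pi}{32}|\lambda'-\lambda|^2}.
\]
\end{proposition}

\begin{proof}
\emph{Feasibility.} By Lemma~\ref{lem:frame}~i),
$\G f=\sum_{\lambda\in\fa\Z^2}a_\lambda g_\lambda$ with $|a_\lambda|\le1$.
Put $g=\sum_{\lambda\in\Gamma}a_\lambda g_\lambda$ and
$A=(a_\lambda\overline{a_\mu})_{\lambda,\mu\in\Gamma}$. On $\R^2$ we have
$F_A=|g|^2$, and $|g|\le9$ by \eqref{eq:nine}. Every $\omega\in\Omega$ has
distance at least $R$ from $\fa\Z^2\setminus\Gamma$. Since
$\pi/4>2\cdot0.36$, inequality \eqref{eq:tail} and Lemma~\ref{lem:gauss}
give
\[
|\G f(\omega)-g(\omega)|
\le\sum_{\lambda\in\fa\Z^2\setminus\Gamma}e^{-\frac\pi2|\omega-\lambda|^2}
\le\delta^2\sum_{\lambda\in\fa\Z^2}e^{-\frac\pi4|\omega-\lambda|^2}
\le15\delta^2 .
\]
So $|\spect f-F_A|\le(1+9)\cdot15\delta^2\le\eps/2$ on $\Omega$, and $A$ is
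feasible. The feasible matrices with diagonal entries at most $1$ thus form
a nonempty compact set. Hence the minimum is attained, and by positive
semidefiniteness all entries of a minimizer $A_*$ have modulus at most $1$.

\emph{Accuracy.} Lemma~\ref{lem:eval} and \eqref{eq:nine} show that, for all
$p,u\in\R^2$,
\[
|\E[F_{A_*}](p,u)|\le\sum_{\lambda,\mu\in\Gamma}|g_\lambda(p+u)||g_\mu(p)|\le81,
\qquad|\E[\spect f](p,u)|\le1 .
\]
So $G=(F_{A_*}-\spect f)/82$ satisfies $|\E[G]|\le1$. Every point
$x+iy\in\C^2$ is of the form $L(p,u)$. Here $x=p+u/2$ and $|y|=|u|/2$, so
that
\begin{equation}\label{eq:modulus}
|\E[G](p,u)|=e^{-2\pi|y|^2}|G(x+iy)| .
\end{equation}
Thus $G$ has the growth required in Proposition~\ref{prop:key}. On $\Omega$
we have $|G|\le|F_{A_*}-\spect f|\le\eps+\eps/2=\delta$.

Now take $p=\lambda$ and $u=\lambda'-\lambda$. The midpoint $m=p+u/2$ lies
in $[-T,T]\times[-S,S]$, so $\Omega$ contains all points of $s\Z^2$ within
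distance $1/(2s)$ of $m$. Proposition~\ref{prop:key} and \eqref{eq:modulus}
give
\[
\big|\E[F_{A_*}](p,u)-\E[\spect f](p,u)\big|
\le82\cdot170\sqrt{3\eps/2}\;e^{\frac{17\pi}{32}|u|^2}.
\]
Since $82\cdot170\sqrt{3/2}<1.8\cdot10^4$, the claim follows from
Lemma~\ref{lem:eval}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Write $x=(\G f(\lambda))_{\lambda\in\Lambda}$, $N=|\Lambda|$ and
$\lambda_2=\lambda_2(f,\Lambda,r)$. Conditions \eqref{eq:c1} and
\eqref{eq:c2} imply
\begin{equation}\label{eq:small}
0<\eps'\le\frac14\min\left\{\frac{|x|^2}{N^2},\frac{\lambda_2}{192r^2}\right\}.
\end{equation}
Since $|x|^2\le N$, condition \eqref{eq:c1} also gives
$\delta=3\eps/2\le10^{-3}$. Then \eqref{eq:c3} gives $s\le1$ and
\eqref{eq:tail}, and \eqref{eq:c4} gives $R\ge1/(2s)$.

By Proposition~\ref{prop:step1}, Step~1 has a solution, and for every
solution the matrix $xx^*$ is feasible in Step~2. Any feasible $Y$ therefore
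satisfies
\[
|Y_{\lambda',\lambda}-x_{\lambda'}\overline{x_\lambda}|\le2\eps'
\qquad\text{for }\lambda,\lambda'\in\Lambda,\ |\lambda-\lambda'|\le r .
\]
With $k=\lfloor\sqrt2r\rfloor$, a vertex of the signal associated graph has
at most $(2k+1)^2-1\le8k^2\le16r^2$ neighbors. We apply
Lemma~\ref{lem:completion} with $d=16r^2$ and $\rho=2\eps'$. Its hypotheses
hold, because \eqref{eq:small} gives $2N\rho\le|x|^2$ and
$8d\rho\le\lambda_2/3$. Moreover, \eqref{eq:small} gives
$N\rho/|x|\le\sqrt{\eps'}$. So the largest eigenvalue of $Y$ is simple, and
\[
\min_{\theta\in\R}\big|\sqrt{\trace Y}\,v-e^{i\theta}x\big|
\le\Big(1+16r\frac{|x|}{\sqrt{\lambda_2}}\Big)\sqrt{\eps'} .
\]
Finally,
$\sqrt{\eps'}=\sqrt{3.1\cdot10^4}\,e^{\frac{17\pi}{64}r^2}\sqrt[4]\eps
\le177\,e^{0.84r^2}\sqrt[4]\eps$.\qed

\end{document}
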